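# THE GLOWINSKI–LE TALLEC SPLITTING METHOD WITH A COCOERCIVE OPERATOR: LARGER STEP SIZES AND THE EXACT CONVERGENCE REGION FOR $\theta\le 1/3$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the $\theta$-scheme, with step sizes $\beta_1=\theta\Delta t$ and $\beta_2=(1-2\theta)\Delta t$, for finding a zero of the sum of a maximal monotone operator and a $\sigma$-cocoercive operator in a Hilbert space. Weak convergence is known for $\beta_2\le\beta_1<2\sigma$. First, for $\theta\le1/3$, we prove that the scheme converges weakly to a solution of every solvable problem of this kind if and only if $\theta\ge1-1/\sqrt2$ and $\beta_2<(8(1-\theta)^2-1)\sigma$. In particular, the exact bound for equal step sizes is $23\sigma/9$. Second, for every $\theta\in(1/3,1/2)$, we prove convergence on an explicit range of $\beta_1$ that extends beyond $2\sigma$, although the exact bound remains open there. Finally, we give best-iterate rates and an application to convex optimization.

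*Mathematics Subject Classification.* Primary: 47H05, 90C25; Secondary: 49M27.

*Key words and phrases.* Operator splitting, the $\theta$-scheme, cocoercivity, sharp step size, Lyapunov function.

## 1. Introduction.

Let $\mathcal H$ be a real Hilbert space. This paper concerns the inclusion
$$0\in A(z)+B(z),\tag{1}$$
where $A$ is maximal monotone and $B:\mathcal H\to\mathcal H$ is $\sigma$-cocoercive for some $\sigma>0$, that is,
$$\langle x-y,Bx-By\rangle\ge\sigma\|Bx-By\|^2,\quad\forall x,y\in\mathcal H.$$
The set $G$ of solutions is always assumed to be nonempty.

The solutions of (1) are the steady states of $\frac{d}{dt}z+A(z)+B(z)\ni0$, and many splitting methods are time discretizations of this flow. The Douglas–Rachford and Peaceman–Rachford methods use two stages per time step. The $\theta$-scheme of Glowinski and Le Tallec [5] uses three, of lengths $\beta_1,\beta_2,\beta_1$, where $\beta_1=\theta\Delta t$, $\beta_2=(1-2\theta)\Delta t$ and $\theta\in(0,1/2)$. With $J_T=(I+T)^{-1}$, it is
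$$(\theta\text{-scheme})\quad\begin{cases}
x^k=J_{\beta_1A}(z^k-\beta_1Bz^k),\qquad a^k=(z^k-x^k)/\beta_1-Bz^k\in Ax^k,\\
v^{k+1}=J_{\beta_2B}(x^k-\beta_2a^k),\\
z^{k+1}=J_{\beta_1A}(v^{k+1}-\beta_1Bv^{k+1}).
\end{cases}\tag{2}$$

Linear model problems are analyzed in [4, 5]. Haubruge, Nguyen and Strodiot [6] proved convergence for (1) in finite dimensions, and linear rates under stronger monotonicity assumptions appear in [6, 15]. The closest result to ours is that of Ma and Liao [8, Theorem 3.1], who proved weak convergence in a Hilbert space when
$$0<\beta_2\le\beta_1<2\sigma.\tag{3}$$
Their proof factors (2) into nonexpansive operators. These factors can be expansive when $\beta_2>\beta_1$ (see [8, Remark 2]) or $\beta_1>2\sigma$. In particular, (3) excludes the classical choice $\theta=1-1/\sqrt2$ of [4], for which $\beta_2=\sqrt2\beta_1$. For Douglas–Rachford splitting with unequal step sizes, sharp or enlarged parameter regions have been found in [2, 10, 11, 13]. We know of no exact region for (2) on the class (1).

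We prove convergence under the following weaker condition, with no further assumption on $A$ or $B$.

**Assumption 1.** One of the following holds:

(a) $\beta_1\le\beta_2\le\sqrt2\beta_1$ and $\beta_2<\big(8(1-\theta)^2-1\big)\sigma$;

(b) $\beta_2<\beta_1<\Big(2+\dfrac{\beta_2}{\beta_1+2\beta_2}\Big)\sigma$.

We also show that (a) is necessary for convergence on the whole class (1) when $\beta_2\ge\beta_1$, that is, when $\theta\le1/3$. Thus the exact condition is $\beta_2<23\sigma/9$ at $\theta=1/3$, and $\beta_2<3\sigma$ at $\theta=1-1/\sqrt2$. For smaller $\theta$, no time step works for all problems. Condition (b) is only shown to be sufficient.

We obtain a Lyapunov function from a weighted sum of monotonicity inequalities. This technique comes from performance estimation and integral quadratic constraints [3, 7, 12, 14]. The continuation argument that proves the function positive is modeled on the homotopy method of Megretski and Rantzer [9]. The main work is to find weights that remain valid up to the threshold.

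Section 2 collects preliminaries. Section 3 proves convergence, and Section 4 gives the counterexamples. Section 5 treats convex optimization, and Section 6 concludes.

## 2. Preliminaries.

### 2.1. Monotone operators.

The next two lemmas are standard; see [1].

**Lemma 2.1.** (i) A map $\mathcal H\to\mathcal H$ is firmly nonexpansive if and only if it is the resolvent of a maximal monotone operator. Convex combinations of such maps are firmly nonexpansive.

(ii) The operator $A+B$ in (1) is maximal monotone. Hence $z^j\rightharpoonup z$ and $\operatorname{dist}(0,(A+B)z^j)\to0$ imply $z\in G$.

**Lemma 2.2** (Opial). If $\|z^k-z^*\|$ converges for every $z^*\in G$ and every weak sequential cluster point of $\{z^k\}$ lies in $G$, then $\{z^k\}$ converges weakly to a point of $G$.

### 2.2. A reformulation of the $\theta$-scheme.

Set $r=\beta_2/\beta_1$, $m=1+r$ and $\delta=2-r^2$, so that $\theta=1/(2+r)$. Define
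$$s=\frac{1+2r}{2+5r}\quad(0<r<1),\qquad s=\frac{r(2+r)^2}{4+12r+7r^2}\quad(r\ge1).$$
Assumption 1 says exactly that $r\le\sqrt2$ and $\eta:=\sigma/\beta_1-s>0$. We assume this until the end of Section 3.

Fix $z^*\in G$, and replace $A$ and $B$ by $\beta_1(A(\cdot+z^*)+Bz^*)$ and $\beta_1(B(\cdot+z^*)-Bz^*)$. The step sizes become $1$ and $r$, and $x^k,v^k,z^k$ are translated by $-z^*$. The new pair is *normalized*, by which we mean that $A$ is maximal monotone, $B$ is $(s+\eta)$-cocoercive, $0\in A0$ and $B0=0$.

For a normalized pair and any $w\in\mathcal H$, define
$$\begin{aligned}
&v=J_{rB}w,&&q=Bv,&&z=J_A(v-q),&&e=v-q-z\in Az,\\
&p=Bz,&&x=J_A(z-p),&&u=z-p-x\in Ax,\quad&&w^+=x-ru.
\end{aligned}\tag{4}$$
Write $X=(q,e,p,u)$ and $d=e-u$. A superscript $+$ denotes the same quantity computed from $w^+$. With $w^k=v^k+rBv^k$, the scheme (2) becomes $w^{k+1}=(w^k)^+$ for $k\ge1$.

A *quadratic form* will mean a real linear combination of inner products of its vector arguments. The basic one is
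$$D(X)=\|e\|^2+(1-r^2)\|u\|^2+(2s-1)\|p\|^2+m(2s+r-1)\|q\|^2.$$

**Lemma 2.3.** For every normalized pair and every $w$,
$$\|w\|^2-\|w^+\|^2\ge D(X)+2\langle z,e\rangle+2\eta(\|p\|^2+\|q\|^2).\tag{5}$$

*Proof.* We have $w=v+rq$, $v-q=z+e$ and $z-p=x+u$. Add the identities
$$\begin{aligned}
\|v+rq\|^2-\|v-q\|^2&=2m\langle v,q\rangle+(r^2-1)\|q\|^2,\\
\|z+e\|^2-\|z-p\|^2&=2\langle z,e\rangle+2\langle z,p\rangle+\|e\|^2-\|p\|^2,\\
\|x+u\|^2-\|x-ru\|^2&=2m\langle x,u\rangle+(1-r^2)\|u\|^2.
\end{aligned}$$
Then use $\langle x,u\rangle\ge0$, $\langle z,p\rangle\ge(s+\eta)\|p\|^2$ and $\langle v,q\rangle\ge(s+\eta)\|q\|^2$. $\square$

The form $D$ is indefinite, so we also compare the iterates with one another. By (4),
$$v-z=q+e,\qquad z-x=p+u,\qquad x-v^+=r(u+q^+).$$
Monotonicity of $A$ at the pairs $(z,x)$, $(x,z^+)$, $(z,z^+)$, $(x,x^+)$ shows that the following are nonnegative:
$$\begin{aligned}
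Q_1&=\langle p+u,\ e-u\rangle,\\
Q_2&=\langle ru+mq^++e^+,\ u-e^+\rangle,\\
Q_3&=\langle p+mu+mq^++e^+,\ e-e^+\rangle,\\
Q_4&=\langle ru+mq^++e^++p^++u^+,\ u-u^+\rangle.
\end{aligned}$$
Cocoercivity of $B$ at $(v,z)$, $(z,v^+)$, $(z,z^+)$, $(v,v^+)$, $(v,z^+)$ does the same for
$$\begin{aligned}
Q_5&=\langle q+e,\ q-p\rangle-s\|q-p\|^2,\\
Q_6&=\langle p+mu+rq^+,\ p-q^+\rangle-s\|p-q^+\|^2,\\
Q_7&=\langle p+mu+mq^++e^+,\ p-p^+\rangle-s\|p-p^+\|^2,\\
Q_8&=\langle q+e+p+mu+rq^+,\ q-q^+\rangle-s\|q-q^+\|^2,\\
Q_9&=\langle q+e+p+mu+mq^++e^+,\ q-p^+\rangle-s\|q-p^+\|^2.
\end{aligned}$$

## 3. Convergence analysis of the $\theta$-scheme.

We first find a quadratic form $\Phi$, depending only on $r$, such that
$$D(X)\ge\Phi(X^+)-\Phi(X)\tag{6}$$
for every normalized pair and every $w$.

### 3.1. The case $0<r<1$.

**Lemma 3.1.** If $0<r<1$, then (6) holds with $\Phi=0$.

*Proof.* Let $a=1-2s=r/(2+5r)$, $\lambda=a+7a^2$ and $j=q-p$. Expanding gives
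$$\begin{aligned}D-2\lambda Q_5={}&\|e-\lambda j\|^2+(1-r^2)\|u\|^2\\
&+a^2\Big((6+5r)(2+5r)\|q\|^2-14\langle q,j\rangle+\frac{20+58r-29r^2}{(2+5r)^2}\|j\|^2\Big).\end{aligned}$$
The last bracket is nonnegative, because
$$(6+5r)(20+58r-29r^2)-49(2+5r)=22+203r+116r^2-145r^3>0.$$
Hence $D\ge2\lambda Q_5\ge0$. $\square$

### 3.2. The case $1\le r\le\sqrt2$.

Here all nine inequalities are used. Put $K=4+4r-r^2$, $L=4+12r+7r^2$ and
$$\kappa=\frac{4r+r^2(2-r)^2}{K},\qquad\mu=\frac{4+2r^2}{K},\qquad\phi=\frac{12-8r}{K},$$
$$\psi=\frac{4+4r+2r^2}{L},\qquad\nu=m\psi+\frac\delta5,\qquad\omega=\frac\nu4-\frac{3m}{L}.$$
Note that $\kappa=\mu-m\phi+\delta$. The weights are
$$\begin{aligned}
&\lambda_1=\mu,\qquad\lambda_2=\phi,\qquad\lambda_3=\frac2K-\frac\kappa4,\qquad\lambda_4=\frac{r^2+4r-2}{K}-\frac{m\kappa}4,\\
&\lambda_5=\frac{12m}{L}+2\omega,\qquad\lambda_6=\psi+\omega,\qquad\lambda_7=\frac{5r^2+2r-2}{L}-\frac\kappa4-\omega,\\
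&\lambda_8=\frac{2m(1+2r)}{L}-\frac{m\kappa}4-\omega,\qquad\lambda_9=\omega.
\end{aligned}$$

**Lemma 3.2.** If $1\le r\le\sqrt2$, then $\kappa>0$ and all $\lambda_i\ge0$.

*Proof.* Clearly $\kappa,\mu,\phi,\psi>0$, $7\le K\le8$ and $\kappa K\le4r+1$. Therefore
$$4K\lambda_3\ge7-4r>0,\qquad4K\lambda_4\ge11r-9>0.$$
Next, $20L\omega=2r\delta+(40r^2-7r^4-32)$, and the bracket is at least $1$ for $r^2\in[1,2]$. This settles $\lambda_5,\lambda_6,\lambda_9$. From
$$20L\lambda_7=7r^4+2r^3+60r^2+36r-8-5L\kappa\ge69r^2+36r-8-\tfrac57L(4r+1)$$
we get $140L\lambda_7\ge r^2(208-140r)+112r-76>0$. Finally,
$$4\lambda_8=\delta\Big(\frac{4+2r}{L}+\frac{4-r(r-1)(2-r)}{K}-\frac15\Big)\ge0,$$
since the middle fraction is at least $3/8$. $\square$

The weighted sum of the inequalities will reduce to a $5\times5$ matrix. To write it down, set $\Gamma=2s(\nu+\psi)$ and
$$P_{11}=\frac{16(2-r)}K,\qquad P_{12}=P_{11}-\frac{16(2+r)}L,\qquad P_{22}=\frac{64(11r^3+14r^2-4r-8)}{L^2},$$
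$$c_1=\frac{-16+36r-18r^2}{K},\qquad c_2=\frac{4-2r}K+\frac{4-2r-6r^2}L,\qquad c_3=-\frac{64}K+\frac{48+104r+52r^2}L,$$
$$c_4=-\frac8K+\frac{8+16r}L,\qquad c_5=\frac{128+224r-48r^2-360r^3-212r^4}{L^2},$$
$$S_{11}=r^2+2r+2+\frac{8-40r}K,\qquad S_{12}=\frac{4r^2-2r-12}7+P_{11}-\frac{104+84r}{7L},\qquad S_{22}=\frac{5r-3}2.$$
The functions $S_{11}$ and $S_{12}$ are chosen so that
$$c_1+\frac{2-r}2S_{11}=\frac r2\,\delta,\qquad c_3+\frac{2-r}2S_{12}=\frac{2r-5}7\,\delta.\tag{7}$$
Let $\ell=\big(1,\frac15,-\frac15,\frac r2,\frac{2r-5}7\big)^T$. Displaying only the upper triangle of a symmetric matrix, let
$$N=\begin{pmatrix}
\kappa+2\phi&\nu-\mu&m\phi-\nu&S_{11}&c_4+S_{12}\\
&N_{22}&N_{23}&c_2+\frac r4S_{12}&c_5+\frac r4S_{22}\\
&&N_{33}&\frac m2S_{12}&\frac m2S_{22}\\
&&&P_{11}&P_{12}\\
&&&&P_{22}\end{pmatrix},$$
where
$$\begin{aligned}N_{22}&=(2s-1)\kappa-2\psi+\Gamma,\\ N_{23}&=\nu+(1-r)\psi-\Gamma,\\ N_{33}&=m(2s+r-1)\kappa-2\nu+2r\psi+\Gamma.\end{aligned}$$

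**Lemma 3.3.** If $1\le r\le\sqrt2$, then $N-(\delta/\kappa)\ell\ell^T$ is positive definite.

*Proof.* First, let $\chi=(71-50r)/15$. With $t=r-1\in[0,0.42]$,
$$15K(\chi\kappa-\delta)=t(14-62t+100t^2+6t^3-50t^4)\ge t(14-62t+91t^2)\ge0.$$
So $\delta/\kappa\le\chi$. It suffices to prove that the rational matrix function $R(r)=N-\chi\ell\ell^T$ is positive definite on $\mathcal I=[1,1.42]$. We compare it with a quadratic interpolant.

Second, we bound $R'''$ on $\mathcal I$. The zeros of $K$ are $2\pm2\sqrt2$, and those of $L$ are $(-6\pm2\sqrt2)/7$. Expand each function in the two tables below in partial fractions and differentiate. Every resulting term is monotone on $\mathcal I$, so it lies between its values at the endpoints. Adding these enclosures gives the stated upper bounds on the derivatives. The bounds on $|f|$ follow from $|f|\le|f(1.21)|+0.21\max|f'|$.

$$\begin{array}{c|cccc}
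f&|f|&|f'|&|f''|&|f'''|\\\hline
s&0.5&0.25&0.15&0.3\\
\kappa&1.1&1.1&0.7&1.6\\
\psi&0.5&0.2&0.3&0.6\\
\nu&1.2&0.5&0.4&0.4
\end{array}$$

$$\begin{array}{c|ccccccccccccc}
f&\phi&m\phi&\mu&S_{11}&S_{12}&\frac m2S_{12}&\frac r4S_{12}&c_2&c_4&c_5&P_{11}&P_{12}&P_{22}\\\hline
|f'''|&2&1.6&1&5.4&3.9&1.6&1.4&1.6&0.5&7.1&4.7&3.6&33
\end{array}$$

The entries of $\chi\ell\ell^T$ are polynomials of degree at most three. Leibniz's rule now gives $|\Gamma'''|\le3.7$ and, entrywise,
$$\big(|R'''_{ij}|\big)\le\begin{pmatrix}6&2&2&6&5\\2&10&6&3&8\\2&6&40&2&0\\6&3&2&10&7\\5&8&0&7&35\end{pmatrix}.$$
All row sums are at most $55$. Let $\widehat R$ be the quadratic interpolant of $R$ at $1$, $1.21$ and $1.42$. On $\mathcal I$ we have $|(r-1)(r-1.21)(r-1.42)|/6<0.0006$. The interpolation error formula, applied to each entry, therefore gives the spectral norm bound
$$\|R-\widehat R\|\le55\cdot0.0006=0.033.\tag{8}$$

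Third, with $\tau=(r-1)/0.42\in[0,1]$,
$$\widehat R=(1-\tau)^2R_0+2\tau(1-\tau)R_1+\tau^2R_2,$$
where $R_0=R(1)$, $R_2=R(1.42)$ and $R_1=2R(1.21)-(R_0+R_2)/2$. Evaluation at these three rational points shows that each entry of $1000R_j$ is within $1$ of the corresponding entry of $Z_j$, where
$$Z_0=\begin{pmatrix}457&-68&353&-271&190\\&96&-52&-106&-137\\&&970&-171&880\\&&&1936&499\\&&&&1316\end{pmatrix},$$
$$Z_1=\begin{pmatrix}691&-49&-160&-142&-491\\&298&-289&-312&-490\\&&1957&-517&1587\\&&&1342&92\\&&&&2158\end{pmatrix},$$
$$Z_2=\begin{pmatrix}997&-107&-739&489&-834\\&432&-481&-396&-521\\&&3224&-804&2480\\&&&1211&-346\\&&&&2385\end{pmatrix}.$$
Gaussian elimination of $Z_j-40I$ without row exchanges, for $j=0,1,2$, produces pivots with integer parts
$$(417,44,630,1208,62),\qquad(651,254,1521,288,92),\qquad(957,380,1777,125,142).$$
Thus $Z_j\succ40I$, and $R_j\succ(0.040-0.005)I$.

Finally, $\widehat R$ is a convex combination of the $R_j$, so (8) gives $R\succ0.002I$ on $\mathcal I$. $\square$

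**Lemma 3.4.** If $1\le r\le\sqrt2$, then (6) holds for a quadratic form $\Phi$ that depends only on $r$.

*Proof.* Regard $X$ and $X^+$ as independent variables, and define
$$F(X,X^+)=\kappa D(X)-2\sum_{i=1}^9\lambda_iQ_i.$$
Write $\equiv$ for equality up to a term $\Psi(X^+)-\Psi(X)$, with $\Psi$ a quadratic form. By Lemma 3.2, $\kappa D\ge F$ on the vectors produced by (4). It is therefore enough to show that $F$ is equivalent to a nonnegative form.

Split $F=F_1(X)+F_2(X^+)+2b(X,X^+)$ with $b$ bilinear, and put
$$\bar X=\tfrac12(X^++X),\qquad\tilde X=\tfrac12(X^+-X),\qquad\Omega=b(X,X^+)-b(X^+,X).$$
Bars and tildes apply in the same way to linear functions of $X$. The parallelogram law gives
$$F(X,X^+)\equiv F(\bar X,\bar X)+F(\tilde X,-\tilde X)+\Omega.\tag{9}$$
We compute these three terms. For a matrix $M$ and a tuple of vectors $\xi$, write $M[\xi]=\sum_{i,j}M_{ij}\langle\xi_i,\xi_j\rangle$.

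First, at $X^+=X$ we have $Q_3=Q_4=Q_7=Q_8=0$ and $Q_9=2Q_5-Q_6$. So
$$F(X,X)=\kappa D-2(\mu Q_1+\phi Q_2+\nu Q_5+\psi Q_6).$$
Substitute $e=u+d$, and use $\kappa-\mu+m\phi=\delta$ and $\nu-m\psi=\delta/5$. The result is
$$F(X,X)=\delta\kappa\|u\|^2+2\delta\big\langle u,\ d+\tfrac15p-\tfrac15q\big\rangle+N[(d,p,q,0,0)].\tag{10}$$

Second, at $X^+=-X$ we have
$$Q_3+Q_7+m(Q_4+Q_8)=-2D,\qquad2Q_5+Q_6+Q_9=Q_7+Q_8.$$
Hence the terms containing $\kappa$ and $\omega$ cancel in $F$. Let $\hat\lambda_i$ be $\lambda_i$ with these terms deleted, and set
$$y_1=e-\frac r2u=d+\frac{2-r}2u,\qquad y_2=\frac m2q+\frac r4p.$$
Still at $X^+=-X$, expansion gives
$$\begin{aligned}
\sum_{i=1}^4\hat\lambda_iQ_i&=2\langle y_1,p\rangle-4\langle y_2,u\rangle-\frac{8(2-r)}K\langle y_1,y_1+2y_2\rangle,\\
\sum_{i=5}^9\hat\lambda_iQ_i&=-2\langle y_1,p\rangle+4\langle y_2,u\rangle+\frac{16(2+r)}L\langle y_1,y_2\rangle-\frac{P_{22}}2\|y_2\|^2.
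\end{aligned}$$
Consequently,
$$F(X,-X)=P_{11}\|y_1\|^2+2P_{12}\langle y_1,y_2\rangle+P_{22}\|y_2\|^2.\tag{11}$$

Third, for linear functions $f,g$ of $X$, let $[f,g]=\langle f,g^+\rangle-\langle g,f^+\rangle$. Then $\Omega=\sum_i\lambda_i\Omega_i$, where $\Omega_1=\Omega_5=0$ and
$$\begin{aligned}
\Omega_2&=(r-1)[u,e]-m[u,q],&\Omega_3&=[p+mu,e]-m[e,q],\\
\Omega_4&=-[u,mq+e+p],&\Omega_6&=m[u,q]+(1-r-2s)[p,q],\\
\Omega_7&=m[u,p]-[p,mq+e],&\Omega_8&=[e+p+mu,q],\\
\Omega_9&=[(1-2s)q+e+mu,p]-[q,e].
\end{aligned}$$
The terms containing $\kappa$ and $\omega$ cancel again. Collecting the others, we obtain
$$\begin{aligned}
2\Omega={}&c_1[u,e]+\big(c_2-\tfrac r4c_4\big)[p,e]+\tfrac r4(2c_2+c_3-c_4)[u,p]\\
&+\tfrac m2\big((c_3-c_4)[u,q]+c_4[e,q]+c_5[p,q]\big)\\
={}&[g_1,y_1]+[g_2,y_2],
\end{aligned}$$
where
$$g_1=c_1u+c_2p+S_{11}y_1+S_{12}y_2,\qquad g_2=c_3u+c_4d+c_5p+S_{12}y_1+S_{22}y_2.$$
The $S_{ij}$ contribute nothing to $[g_1,y_1]+[g_2,y_2]$, by antisymmetry. Since
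$$4\langle\bar f,\tilde g\rangle=[f,g]+\langle f^+,g^+\rangle-\langle f,g\rangle,$$
it follows that
$$\Omega\equiv2\langle\bar g_1,\tilde y_1\rangle+2\langle\bar g_2,\tilde y_2\rangle.\tag{12}$$

Finally, express $g_1$ and $g_2$ in the variables $(u,d,p,q)$. By (7), their coefficients of $u$ are $\delta\ell_4$ and $\delta\ell_5$. Their other coefficients form the upper right $3\times2$ block of $N$. With $\xi=(\bar d,\bar p,\bar q,\tilde y_1,\tilde y_2)$, equations (9)–(12) give
$$F\equiv\delta\kappa\Big\|\bar u+\frac1\kappa\sum_{i=1}^5\ell_i\xi_i\Big\|^2+\Big(N-\frac\delta\kappa\ell\ell^T\Big)[\xi].$$
The right-hand side is nonnegative by Lemma 3.3. $\square$

### 3.3. The main convergence result.

For $k\ge1$, let $\rho_k=\operatorname{dist}(0,(A+B)z^k)$.

**Theorem 3.5.** Let $A$ be maximal monotone, let $B$ be $\sigma$-cocoercive, and let $G\ne\emptyset$. Suppose that Assumption 1 holds. Put $\alpha=2$ if $\beta_2<\sqrt2\beta_1$, and $\alpha=4$ if $\beta_2=\sqrt2\beta_1$. Then, for every $z^0\in\mathcal H$, the iterates of (2) satisfy:

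(i) $\displaystyle\sum_{k=1}^\infty\big(\|z^k-v^k\|^\alpha+\rho_k^\alpha\big)<+\infty$, and $\displaystyle\min_{1\le k\le n}\rho_k=o(n^{-1/\alpha})$;

(ii) $\{z^k\}$ converges weakly to a point of $G$.

*Proof.* We work with normalized pairs. Below, $C$ and $c$ denote positive constants that depend only on $r$ and $\eta$, and $C$ may change from line to line.

First, we construct a decreasing function. From $Q_1\ge0$,
$$\|e\|^2-\|u\|^2=\|d\|^2+2\langle u,d\rangle\ge\|d\|^2-2\langle p,d\rangle\ge\tfrac12\|d\|^2-2\|p\|^2.$$
Therefore (5) implies
$$\|w\|^2-\|w^+\|^2\ge\tfrac12\|d\|^2+\delta\|u\|^2+2\langle z,e\rangle-3\|p\|^2-\|q\|^2.\tag{13}$$
Take $\Phi$ from Lemma 3.1 or Lemma 3.4. By (5), (6) and $\langle z,e\rangle\ge0$, the quantity $\|w\|^2+\Phi(X)$ decreases in one step by at least $2\eta(\|p\|^2+\|q\|^2)$. Define
$$\begin{aligned}
V(w)&=\|w\|^2+\frac2\eta\big(\|w\|^2+\Phi(X)\big),\\
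E(w)&=\tfrac12\|d\|^2+\delta\|u\|^2+2\langle z,e\rangle+\|p\|^2+\|q\|^2.
\end{aligned}$$
Together with (13), this gives
$$V(w)-V(w^+)\ge E(w)\ge0.\tag{14}$$

Second, we show that $E$ controls $X$, even when $\delta=0$. The maps in (4) are Lipschitz and vanish at $0$. So $\|X\|+\|z\|\le C\|w\|$, and hence $E\le C\|w\|\sqrt E$. Moreover,
$$\|u\|^2=\langle z-p-x,u\rangle\le\langle z,e\rangle-\langle z,d\rangle-\langle p,u\rangle\le C\|w\|\sqrt E.$$
It follows that
$$\|X\|^2\le C\|w\|\sqrt E,\qquad V\ge\|w\|^2-C\|X\|^2\ge\tfrac12\|w\|^2-CE.\tag{15}$$
If $V\ge0$ on all of $\mathcal H$, then (14) gives $E\le V$. By (15), there is thus one constant $c>0$ such that, for every normalized pair,
$$V\ge0\text{ on }\mathcal H\quad\Longrightarrow\quad V\ge c\|\cdot\|^2\text{ on }\mathcal H.\tag{16}$$

Third, we prove $V\ge0$ by continuation. For $\tau\in[0,1]$, let $B_\tau=\tau B$, and let $A_\tau$ be the maximal monotone operator with resolvent $(1-\tau)I+\tau J_A$, which exists by Lemma 2.1. Each pair $(A_\tau,B_\tau)$ is normalized. Let $V_\tau$ be its function $V$.

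Each of the families $T_\tau=J_{A_\tau},\,B_\tau,\,J_{rB_\tau}$ is uniformly Lipschitz, vanishes at $0$, and satisfies
$$\|T_\tau y-T_{\tau'}y\|\le C|\tau-\tau'|\,\|y\|.$$
For the first two this is immediate. For the third, $v=J_{r\tau B}y$ implies $v=J_{r\tau'B}(y+r(\tau'-\tau)Bv)$, and the resolvent is nonexpansive. Composing these estimates along (4) gives
$$|V_\tau(w)-V_{\tau'}(w)|\le C|\tau-\tau'|\,\|w\|^2.$$
By (16), $V_\tau\ge0$ therefore implies $V_{\tau'}\ge0$ whenever $|\tau-\tau'|\le c/C$. At $\tau=0$ we have $X=0$, so $V_0\ge0$. Finitely many steps lead to $\tau=1$, and hence $V\ge c\|\cdot\|^2$.

Finally, normalize the given problem at any $z^*\in G$. By (14), $V(w^k)$ converges, $\{w^k\}$ is bounded and $\sum_kE(w^k)<+\infty$. If $\delta>0$, then $\|X\|^2\le CE$. If $\delta=0$, then (15) gives $\|X\|^4\le C\|w\|^2E$. In both cases $\sum_k\|X^k\|^\alpha<+\infty$. Since
$$v^k-z^k=q^k+e^k,\qquad\beta_1\rho_k\le\|e^k+p^k\|,$$
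the series in (i) converges. The rate follows from $\frac n2\min_{k\le n}\rho_k^\alpha\le\sum_{k>n/2}\rho_k^\alpha\to0$.

Because $X^k\to0$ and $V(w^k)$ converges, $\|w^k\|$ converges. Also $w^k-z^k=mq^k+e^k\to0$. In the original coordinates, this says that $\|z^k-z^*\|$ converges, and $z^*\in G$ was arbitrary. Since $\rho_k\to0$, Lemmas 2.1 and 2.2 give (ii). $\square$

**Remark 1.** We have $s<1/2$ for all $0<r\le\sqrt2$. For $r<1$ this is clear, and for $r\ge1$ it follows from $L-2r(2+r)^2=2+(1+2r)\delta>0$. Thus Assumption 1 holds whenever $\beta_1\le2\sigma$ and $\beta_2\le\sqrt2\beta_1$. In particular, Theorem 3.5 strictly enlarges the range (3) of [8, Theorem 3.1] for every ratio $\beta_2/\beta_1$ allowed there.

## 4. Sharpness of the step-size conditions.

**Theorem 4.1.** Let $\sigma>0$, and suppose that one of the following holds:

(i) $\beta_2>\sqrt2\beta_1$;

(ii) $\beta_2\ge(8(1-\theta)^2-1)\sigma$;

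(iii) $\beta_1\ge(2+\beta_2/\beta_1)\sigma$.

Then there are a problem (1) in $\mathbb R^2$ with $G=\{0\}$ and a point $z^0$ such that $\inf_k\|z^k\|>0$.

*Proof.* By scaling, we may assume $\beta_1=1$ and $\beta_2=r$.

In case (i), we use the usual linear stability test. Identify $\mathbb R^2$ with $\mathbb C$, and take $B=0$ and $Az=i\varepsilon z$ with $0<\varepsilon^2<r^2-2$. Then
$$\|z^{k+1}\|^2=\frac{1+r^2\varepsilon^2}{(1+\varepsilon^2)^2}\|z^k\|^2,\tag{17}$$
and the factor exceeds $1$.

In case (ii), we have $\sigma\le r(2+r)^2/(4+12r+7r^2)$. So $h=4/(2+r)$ satisfies $0<\sigma h<1$. Let $\Pi$ be the projection onto the first coordinate axis, and choose a unit vector $\zeta$ with $\langle\zeta,\Pi\zeta\rangle=\sigma h$. Take $B=\Pi/\sigma$, and let $A$ be the normal cone operator of the line $\mathbb R\zeta$. Then $G=\{0\}$, and $J_A$ is the projection onto this line. Starting from $z^0=\zeta$, we find
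$$x^0=(1-h)\zeta,\qquad x^0-ra^0=(1-mh)\zeta+rB\zeta,\qquad Bv^1=\Big(1-\frac{mh}{1+r/\sigma}\Big)B\zeta.$$
Since $v^1-Bv^1=x^0-ra^0-mBv^1$, we get $z^1=\gamma\zeta$, where
$$\gamma=1-(2+r)h+\frac{m^2h^2}{1+r/\sigma}=-3+\frac{16(1-\theta)^2}{1+r/\sigma}\le-1.$$
By linearity, $z^k=\gamma^k\zeta$.

In case (iii), take $A=0$ and $B=I/\sigma$. Each iteration multiplies $z^k$ by $(1-1/\sigma)^2/(1+r/\sigma)\ge1$. $\square$

Call $(\beta_1,\beta_2)$ *admissible* for $\sigma$ if (2) converges weakly to a solution for every Hilbert space, every solvable problem (1) and every starting point. Theorems 3.5 and 4.1 and Remark 1 give the following characterization.

**Corollary 4.2.** (i) If $\theta\le1/3$, then $(\beta_1,\beta_2)$ is admissible if and only if
$$\theta\ge1-\frac1{\sqrt2}\quad\text{and}\quad\beta_2<\big(8(1-\theta)^2-1\big)\sigma.$$

(ii) If $\beta_1\le2\sigma$, then $(\beta_1,\beta_2)$ is admissible if and only if $\theta\ge1-1/\sqrt2$.

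**Remark 2.** For $r<1$ a gap remains. The condition $\beta_1/\sigma<2+r/(1+2r)$ is sufficient for admissibility, while
$$\frac{\beta_1}\sigma<\min\Big\{2+r,\ \frac{4+12r+7r^2}{r(2+r)^2}\Big\}$$
is necessary. The two bounds agree to first order as $r\to0$.

**Remark 3.** At $r=\sqrt2$, the exponent $\alpha=4$ in Theorem 3.5 cannot be lowered in infinite dimensions. Regard $\ell^2(\mathbb C)$ as a real Hilbert space, and take $\beta_1=1$, $B=0$, $(Az)_j=i2^{-j}z_j$ and $z^0_j=1/j$ for $j\ge1$. By (17), $|z^k_j|^2\ge(1-16^{-j})^k/j^2$. For the least $j$ with $16^j\ge2k$, we obtain
$$\rho_k=\|z^k-v^k\|=\|Az^k\|\ge\frac{2^{-j}}{\sqrt2\,j}\ge\frac{c\,k^{-1/4}}{\log(k+1)},$$
where $c>0$ is an absolute constant.

## 5. An application of the $\theta$-scheme.

Consider the problem
$$\min_{z\in\mathcal H}f(z)+g(z),\tag{18}$$
where $f$ is closed, proper and convex, and $g:\mathcal H\to\mathbb R$ is convex with a $1/\sigma$-Lipschitz gradient. Assume that a minimizer exists, and apply (2) with $A=\partial f$ and $B=\nabla g$.

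**Theorem 5.1.** (i) Under Assumption 1, $\{z^k\}$ converges weakly to a minimizer of (18), and the estimates of Theorem 3.5(i) hold.

(ii) If $\beta_1\le\beta_2\le\sqrt2\beta_1$, then weak convergence to a minimizer holds for all such problems and all starting points if and only if $\beta_2<(8(1-\theta)^2-1)\sigma$.

*Proof.* The operator $\partial f$ is maximal monotone, and $\nabla g$ is $\sigma$-cocoercive by the Baillon–Haddad theorem [1]. The zeros of their sum are the minimizers, so Theorem 3.5 gives (i) and the sufficiency in (ii). For necessity, the example in case (ii) of Theorem 4.1 has the form (18), with $f$ the indicator function of $\mathbb R\zeta$ and $g(z)=\|\Pi z\|^2/(2\sigma)$. $\square$

**Remark 4.** For $g(z)=\frac12\|Qz-b\|^2$ and equal step sizes, the guaranteed range becomes $\beta_1<23/(9\|Q^TQ\|)$. This contains the value $2/\|Q^TQ\|$ used in the experiments of [8], which (3) excludes.

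## 6. Conclusion.

For the sum of a maximal monotone operator and a cocoercive operator, we have determined the exact convergence region of the $\theta$-scheme when $\theta\le1/3$. The classical value $1-1/\sqrt2$ is the smallest $\theta$ for which some time step works on this whole class. For $\theta>1/3$ we have enlarged the known range, and the exact threshold remains open.
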